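# TOTALLY UNIMODULAR PACKING, COVERING AND PARTITIONING PROBLEMS WITHOUT SMALL STRONGLY UNIMODULAR FORMULATIONS

Claude

*Autonomous unpublished manuscript*

Crama, Hammer and Ibaraki reduced packing, covering and partitioning problems with strongly unimodular matrices to bipartite b-matching and independent set problems. We show that auxiliary variables cannot bring all totally unimodular problems into this class at polynomial cost. For infinitely many $\nu$, we construct a totally unimodular 0-1 matrix with $\nu$ columns and the following property. Any system in nonnegative variables that has a strongly unimodular 0-1 matrix and projects onto the associated packing, covering or partitioning polytope has size $2^{\Omega(\nu^{1/5})}$. Its right-hand side and the affine projection may have arbitrary real coefficients.

## 1 INTRODUCTION

Let P denote the 0-1 program

$$\max\ wx\quad\text{s.t.}\quad A_1x\le e,\quad A_2x\ge e,\quad A_3x=e,\quad x\in\{0,1\}^\nu, \tag{1}$$

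in which $A_1,A_2,A_3$ together form a 0-1 matrix $A$, and $e$ is an all-ones vector. The matrix $A$ is *strongly unimodular* (SU) if each of its nonsingular square submatrices can be permuted into triangular form. Such a matrix is totally unimodular (TU). Crama, Hammer and Ibaraki [3], building on Yannakakis [14], solve P for SU matrices by means of bipartite b-matching and independent set computations.

Their algorithm also applies to any problem that becomes SU when variables are added. They use added variables themselves to handle nonlinear objective functions. Likewise, a network matrix need not be SU, but the associated problem can be rewritten as a transportation problem, whose matrix is SU. By Seymour's theorem [13], TU matrices are assembled from network matrices, their transposes and two small exceptions. One may therefore hope that every TU instance of P can be rewritten as an SU problem of polynomial size. This note shows that it cannot.

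An *SU formulation* of a polytope $\mathcal P$ consists of a system

$$B_1q\le d_1,\quad B_2q\ge d_2,\quad B_3q=d_3,\quad q\ge0, \tag{2}$$

where $B_1,B_2,B_3$ together form an SU 0-1 matrix, and an affine map $\pi$ sending the solution set of (2) onto $\mathcal P$. The $d_i$ and $\pi$ are real and otherwise arbitrary. The *size* of the formulation is its number of rows plus its number of columns.

We construct TU 0-1 matrices $A_m$ with $\nu=\Theta(m^5)$ columns such that **every SU formulation of the packing, covering or partitioning polytope of $A_m$ has size $2^{\Omega(m)}$** (Proposition 10).

The bound applies in particular to any SU instance of P that has fixed constraints, has weights depending linearly on $w$, and reproduces the optimal value of our instance for all $w$. It is not a bound on running time, and it does not exclude reductions that compute new weights by solving subproblems. We do not know whether the exponent $1/5$ can be increased.

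Section 2 collects earlier results. The matrices $A_m$ are described in Section 3. They contain $2m$ assignment problems, called blocks. Section 4 shows that the sets arising in the decomposition of a small formulation carry fixed shares of these blocks. Section 5 shows by induction that no such set has a nonzero share of two blocks, which is absurd for the whole formulation.

## 2 SURVEY OF PREVIOUS RESULTS

Lower bounds for unrestricted formulations, such as those of [5] and [11], do not apply here, since a TU polytope already has a small linear description. The closest result we know is due to Fiorini and Pashkovich [6]. They prove that *uncapacitated* flow formulations of the $n\times n$ assignment polytope have size $\Omega(2^n/\sqrt n)$. That polytope is itself SU, and SU formulations also include, with linear overhead, formulations by capacitated flow polytopes. We borrow two ideas from [6]: making the projection nonnegative, and bounding the number of values that partial sums along a path can take. We know of no earlier superpolynomial bound for SU formulations of a TU polytope.

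We use the following standard facts [12]. A matrix is TU if and only if each subset of its columns can be signed so that all row sums are $0$ or $\pm1$ (Ghouila-Houri). Incidence matrices of bipartite graphs are TU. The kernel of a TU matrix is spanned by $0,\pm1$ vectors.

The *graph* of a matrix has its rows and columns as vertices, and an edge for each nonzero entry. A bipartite graph is *restricted unimodular* (RU) if the length of every cycle is divisible by 4. A 0-1 matrix with an RU graph is SU [1], [2]. A graph is called SU if it is the graph of an SU matrix.

Let $G_1,G_2$ be disjoint graphs, with a row $r_0$ of $G_1$ and a column $c_0$ of $G_2$, both of degree at least 2. Their *composition* is obtained by joining every neighbor of $r_0$ to every neighbor of $c_0$ and deleting $r_0,c_0$.

**Proposition 1** [1] *An SU graph that is not RU is a composition of two SU graphs.*

RU graphs were decomposed by Yannakakis [14]; see [4] and [9] for related decompositions. We prove the variant of his result that we need. A nonempty vertex set $S$ of a graph $G$ is a *part* if at most two edges leave $S$ and, when there are two, their outer ends are connected in $G-S$.

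**Proposition 2** *Every part $S$ of an RU graph $G$ has a nonempty subset $K$, consisting only of rows or only of columns, such that each component of $G[S]-K$ is a part.*

**Proof.**

1. Call two vertices equivalent if no deletion of two edges separates them. The lengths of two edge-disjoint paths with the same ends add up to $0$ modulo 4, since their union splits into cycles. Three odd lengths cannot do so pairwise. By Menger's theorem, no row is equivalent to a column.

2. If $K$ is an equivalence class, then each component of $G-K$ has at most two edges to $K$. Otherwise some vertex of the component would have three edge-disjoint paths to $K$, and would belong to $K$.

3. If some edge $f$ leaves $S$, let $K$ be the class of its inner end. Otherwise let $K$ be any class meeting $S$. In both cases $K\subseteq S$. Let $C$ be a component of $G[S]-K$.

   If no edge joins $C$ to $G-S$, then at most two edges leave $C$, by step 2. Their outer ends lie in $K$, so they remain connected when these edges are deleted.

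   Otherwise $C$ is incident with the second edge $f'$ leaving $S$. The component of $G-K$ containing $C$ then contains the outer end of $f$. By step 2, $C$ has at most one edge to $K$. The end in $K$ of such an edge is connected in $G-C$ to the inner end of $f$, and hence to the outer end of $f'$. □

The last tool comes from communication complexity. Deciding whether two subsets of an $h$-element set, held by two players, are disjoint requires $\Omega(h)$ bits, even with public randomness and error $1/3$ [7]. Raz and Wigderson [10] derived from this a lower bound for matchings. We repeat their argument, allowing for a restricted family of matchings. An edge *crosses* a vertex set $W$ if it has exactly one end in $W$.

**Proposition 3** *Let $\mathcal M$ contain a fraction $\delta>0$ of the perfect matchings of $K_{n,n}$. Alice receives $M\in\mathcal M$, and Bob receives a set $W$ with one more left vertex than right vertices. If a public-coin protocol with $b$ bits finds an edge of $M$ crossing $W$ with probability at least $0.9$ on every input, then $b+\log_2(1/\delta)=\Omega(n)$.*

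**Proof.** Let Alice and Bob hold subsets of $\{1,\dots,\lfloor (n-1)/2\rfloor\}$. Alice starts from the identity matching and exchanges the mates of $2i-1$ and $2i$ for each $i$ in her set. Bob puts into $W$ the left vertex $n$, and both vertices numbered $2i$ for each $i$ in his set.

They draw $\lceil5/\delta\rceil$ public random relabelings of the two sides. Alice names the first that carries her matching into $\mathcal M$; one exists with probability above $0.99$. They run the protocol on the relabeled inputs, and accept if it returns the image of the edge $(n,n)$.

If their sets are disjoint, this is the only crossing edge, and they accept with probability at least $0.89$. Otherwise a relabeling that preserves both the matching and $W$ exchanges $(n,n)$ with another edge. By symmetry, they then accept with probability at most $1/2$. Requiring acceptance in two independent runs decides disjointness with error at most $1/3$. □

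## 3 THE CONSTRUCTION

### 3.1 The matrix $A_m$.

Let $m\ge3$ and $n=36m^2$. Partition $\{1,\dots,n\}$ into three sets $U_1,U_2,U_3$ of equal size. For an $n\times n$ matrix $X$, put $\theta_h(X)=\sum_{a\in U_h}X_{a1}$. We identify permutation matrices with perfect matchings of $K_{n,n}$, the rows being the left vertices. A matching has *type* $h$ if $\theta_h=1$.

There are variables $\alpha,u_i,v_i$ for $1\le i\le m$, and variables $y_{ij}=y_{ji}$ and $s_{ij}$ for $i\ne j$. There are $2m$ *blocks*, named $i$ and $i'$ for $1\le i\le m$. Block $k$ has its own $n\times n$ matrix of variables $X^k$ and one more variable $z^k$. With indices modulo $m$, write

$$(\alpha^k,v^k,u^k)=\begin{cases}(0,v_i,u_i)&\text{if }k=i,\\ (\alpha,v_{i+1},u_i)&\text{if }k=i'.\end{cases}$$

The system $A_mx=e$ consists of the following equations, for all blocks $k$ and all $i\ne j$:

$$\sum_bX^k_{ab}=1\ \ (1\le a\le n),\qquad \sum_aX^k_{ab}=1\ \ (2\le b\le n), \tag{3}$$

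$$\theta_1(X^k)+z^k=1, \tag{4}$$

$$\alpha^k+u^k+z^k=1,\qquad v^k+u^k+\theta_3(X^k)=1, \tag{5}$$

$$v_i+y_{ij}+s_{ij}=1. \tag{6}$$

Thus $A_m$ is a 0-1 matrix with $\Theta(m^3)$ rows and $\Theta(m^5)$ columns. Let $\mathcal P_m=\{x\ge0:A_mx=e\}$. By (3), each $X^k$ is doubly stochastic on $\mathcal P_m$.

**Proposition 4** *$A_m$ is totally unimodular.*

**Proof.** Select any subset of the columns. Give sign $+$ to the selected columns among $\alpha,v_i$, and sign $-$ to those among $u_i,y_{ij}$. Each $s_{ij}$ occurs in one row only, and can be signed so that this row has sum $0$ or $\pm1$.

Now fix a block $k$. Regard its rows (3)–(5) as vertices and its columns $X^k_{ab},z^k$ as edges, adding a pendant vertex when a column has only one end. This graph is bipartite, with the two rows (5) on opposite sides.

The columns already signed contribute $0$ or $\pm1$ to each of these two rows, and the contributions never have opposite signs. If both are nonzero, represent them by an extra edge between the two rows. If only one is nonzero, represent it by a pendant edge. The graph is still bipartite, so the selected edges and the extra edge can be signed with all vertex sums in $\{0,\pm1\}$. After reversing these signs if necessary, the extra edge has the sign of the contribution it represents. □

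### 3.2 How the blocks are linked.

Let $V$ consist of nodes $o,o'$ and $i,\bar i$ for $1\le i\le m$. Associate the ordered triple $(o,i,\bar i)$ with block $i$, and $(o',i+1,\bar i)$ with block $i'$. Two triples share at most one node. Let $\Gamma$ be the graph joining nodes that lie in a common triple. It consists of a cycle of length $2m$ and two nodes adjacent to the whole cycle, so it is 4-connected.

Let $\mathcal V$ be the space of real functions on $V$ modulo constants, normalized by $p(o)=0$ when convenient. If block $k$ has triple $(a,b,c)$, put

$$T^kp=\big(p(b)-p(a),\ p(c)-p(b)\big).$$

A point of $\mathcal P_m$ defines $p\in\mathcal V$ by $p(o')=\alpha$, $p(i)=v_i$ and $p(\bar i)=1-u_i$. Equations (3)–(5) give

$$\big(\theta_2(X^k),\theta_3(X^k)\big)=T^kp. \tag{7}$$

Call $p$ *admissible* if it is 0-1 valued, vanishes at $o$, and is nondecreasing along each triple. The admissible functions include $0$ and span $\mathcal V$. An admissible $p$ prescribes a type for each block through (7). Any matchings of these types extend to a vertex of $\mathcal P_m$, for instance with $y=0$. Every type occurs in every block, and every variable vanishes at some vertex.

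Let $\mathcal T=\{(T^kp)_k:p\in\mathcal V\}$. For a real vector $\lambda=(\lambda^k)$ indexed by the blocks, define a linear map on $\mathcal V$ by

$$\Psi_\lambda(p)=(\lambda^kT^kp)_k\quad\text{modulo }\mathcal T.$$

Write $\Psi^k$ for this map when $\lambda$ is the $k$th unit vector. Clearly $\Psi_\lambda=0$ if $\lambda$ is constant.

**Proposition 5** *(a) If $\Psi_\lambda$ has rank at most 2, then the entries of $\lambda$ are equal, with at most one exception.*

*(b) $\Psi^k$ has the same kernel as $T^k$, and hence has rank 2.*

**Proof.** We have $\Psi_\lambda(p)=0$ exactly when there is a function $p'$ such that $p'-\lambda^kp$ is constant on the triple of $k$, for every $k$.

1. Call a node *mixed* if $\lambda$ is not constant on the triples containing it. Let $Y$ consist of three mixed nodes. By the rank assumption, some nonzero $p$ supported on $Y$ has $\Psi_\lambda(p)=0$. Since $\Gamma-Y$ is connected, the corresponding $p'$ is constant outside $Y$, say zero.

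   Take $a\in Y$ with $p(a)\ne0$. Every triple $k$ through $a$, other than $Y$ itself, satisfies $\lambda^k=p'(a)/p(a)$. As $a$ is mixed, $Y$ must be a triple.

   Four mixed nodes would therefore give two triples sharing two nodes. So there are at most three mixed nodes, and deleting them leaves $\Gamma$ connected. Hence $\lambda$ is constant on the triples containing an unmixed node. This proves (a).

2. If $\Psi^k(p)=0$, then $p'$ is constant on every other triple. These triples connect $V$, so $p'$ is constant and $T^kp=0$. The converse is clear. □

## 4 THE SHARES OF A BLOCK

### 4.1 A normal form.

Consider an SU formulation of $\mathcal P_m$ of size $N_0$. If its graph is a composition of $G_1$ and $G_2$ along $r_0,c_0$, we restore $c_0$ as a variable and $r_0$ as an equation. This equation sets $q_{c_0}$ equal to the sum of the variables adjacent to $r_0$ in $G_1$. We substitute $q_{c_0}$ for that sum in the rows adjacent to $c_0$. The new graph consists of $G_1$, $G_2$ and a bridge $r_0c_0$ with entry $-1$.

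By Proposition 1, we can continue inside $G_1$ and $G_2$ until only RU graphs and bridges remain. This takes fewer than $N_0$ steps, since the number of vertices minus 2 is positive and additive under composition. We then add slack variables and delete all variables that vanish identically.

The result is a polyhedron $Q=\{q\ge0:Bq=d\}$ with $\pi(Q)=\mathcal P_m$. The graph $G$ of $B$ is RU and has $N\le4N_0$ vertices. The entries $-1$ lie on bridges and can be removed by changing signs of rows and columns, so $B$ is TU. Since $Q$ has a strictly positive point, its affine hull is a translate of $L=\ker B$.

Each coordinate of $\pi$ has minimum $0$ on $Q$. By linear programming duality, it agrees on $Q$ with a linear form having nonnegative coefficients. We may thus assume that $\pi(q)=\sum_cq_c\pi_c$ with all $\pi_c\ge0$. For a vertex set $C$ of $G$, let $\pi_C(q)$ be the same sum restricted to the columns in $C$.

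An *invariant* is a linear map $D$ that is constant on $\mathcal P_m$. For an invariant, $D\pi$ vanishes on $L$. We can therefore fix vectors $\Phi_r$, one for each row of $B$ and depending on $D$, such that for all real vectors $\gamma$,

$$D\pi(\gamma)=\sum_r(B\gamma)_r\Phi_r. \tag{8}$$

It follows that

$$D\pi_C(\gamma)=\sigma_C(\gamma)+\sum_{r\in C}(B\gamma)_r\Phi_r, \tag{9}$$

where

$$\sigma_C(\gamma)=\sum_{c\in C,\ r\notin C}B_{rc}\gamma_c\Phi_r-\sum_{r\in C,\ c\notin C}B_{rc}\gamma_c\Phi_r.$$

The map $\sigma_C$ is additive over disjoint unions of sets $C$. It depends only on the *ports* of $C$, that is, the columns incident with edges leaving $C$. A part or a single column has at most two ports. For such a set $C$, both $D\pi_C(Q)$ and $D\pi_C(L)$ therefore have dimension at most 2.

Starting from the part $V(G)$, apply Proposition 2 repeatedly. This gives a rooted tree of at most $N$ parts, and from now on "part" means a member of this tree. A part is a *row part* or a *column part* according to the nature of its set $K$. Its *pieces* are its children and, for a column part, also the single columns of $K$. Each column of a part lies in exactly one of its pieces. The pieces of a column part partition it.

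For an invariant $D$, let

$$\Sigma(D)=\Big\{\sum_ra_r\Phi_r:\ a\text{ integral},\ \|a\|_1\le4\Big\}.$$

This set has at most $(2N+1)^4$ elements. Part (a) of the next statement is an elementary relative of the Steinitz lemma.

**Proposition 6** *(a) Integral vectors of $\ell_1$-norm at most 2 and with sum zero can be ordered, starting with any one of them, so that all partial sums have norm at most 2.*

*(b) Let $S$ be a row part, $D$ an invariant, and $g\in L$ a $0,\pm1$ vector. The children of $S$ can be ordered so that $D\pi_C(g)\in\Sigma(D)$ whenever $C$ is the union of an initial segment.*

**Proof.** For (a), if the current sum is zero, continue with any unused vector. Otherwise choose a nonzero coordinate of the sum, and continue with an unused vector having the opposite sign there. The new norm is at most $2+2-2$.

For (b), let $g_C$ be the restriction of $g$ to the columns in $C$. Since $Bg=0$, the norm $\|Bg_C\|_1$ is at most the number of edges leaving $C$. Apply (a) to $-Bg_S$, placed first, and the vectors $Bg_C$ of the children. Every initial union $C$ then has $\|Bg_C\|_1\le4$, and (8) applies. □

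### 4.2 Good matchings.

**From here until Proposition 10, assume that $N\le2^{\varepsilon m}$**, where $\varepsilon>0$ is a sufficiently small absolute constant and $m$ is sufficiently large.

Fix a block $k$. A superscript $k$ on $\pi$ selects the coordinates $X^k$. Let $\partial^k$ be the invariant listing the row and column sums of $X^k$. Its values are vectors on the vertices of $K_{n,n}$. Throughout this subsection, the $\Phi_r$ belong to $\partial^k$.

A vector on the vertices of $K_{n,n}$ *fits* a perfect matching $M$ if it has equal values at the two ends of all but at most two edges of $M$. It is *almost constant* if all but at most $m$ of its left entries have a common value, called its *level*.

A point $q\in Q$ *lies over* $M$ if $\pi^k(q)=M$. Every $\pi^k_C(q)$ is then supported on $M$, and its entries on $M$ are the left entries of $\partial^k\pi_C(q)$.

Let $C$ be a part or a single column.

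- $C$ is *light at* $q$ if $\pi_C^k(q)$ has at most $m$ nonzero entries.
- $C$ is *sealed* if $\Phi_r=0$ for all rows $r$ incident with edges leaving $C$, and $\partial^k\pi_C$ equals a constant vector $\lambda_C^ke$ on $Q$.

A perfect matching $M$ is *bad* if one of the following holds:

(i) some vector in $\Sigma(\partial^k)$, or in $\partial^k\pi_S(Q)$ for a part $S$, fits $M$ but is not almost constant;

(ii) some $\pi^k_c$ has more than $m$ nonzero entries, all on $M$;

(iii) there are a column part $S$ and a point $q$ over $M$ such that each piece of $S$ is sealed or light at $q$, and $\partial^k\pi_S(q)$ is almost constant with level different from $\Lambda=\sum\lambda^k_C$, the sum being over the sealed pieces of $S$.

**Proposition 7** *At most a fraction $2^{-m}$ of the perfect matchings are bad.*

**Proof.**

1. Consider a vector that is not almost constant. There is a set of values such that the set $Y$ of left vertices carrying them satisfies $m\le|Y|\le n-m$. Let $Y'$ be the set of right vertices carrying these values. If the vector fits $M$, then $M(Y)$ and $Y'$ differ in at most two elements. For random $M$, this has probability at most
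$$(n+1)^2\Big/\binom nm\le(n+1)^2(36m)^{-m}.$$

   Only the pattern of equalities among the entries matters here. A plane contains at most $(2n)^4$ patterns, since the affine subspace cut out by all equalities holding at a point is cut out by at most two of them. So (i) has probability at most
$$\big((2N+1)^4+N(2n)^4\big)(n+1)^2(36m)^{-m}.$$
   Event (ii) has probability at most $N(n-m)^{-m}$. Both bounds are $o(2^{-m})$.

2. For (iii), fix a column part $S$, with its set $K$ and its set of ports $O$. Let $\mathcal M$ be the family of matchings satisfying (iii) for this $S$, and fix a witness $q$ for each. We give a protocol as in Proposition 3.

   Let $\omega$ be $+1$ on the left vertices of $W$, $-1$ on its right vertices, and $0$ elsewhere. Then $\omega e=1$. Also $\omega\partial^kx=0$ whenever the $X^k$-coordinates of $x$ vanish on all crossing edges.

   Let $E$ be the set of columns $c$ in unsealed pieces for which $\pi_c^k$ is nonzero on a crossing edge. Bob knows $E$. It suffices to locate a piece $C$ containing a column $c\in E$ with $q_c>0$. Alice then lists the at most $m$ edges in the support of $\pi^k_C(q)$, and one of them crosses $W$.

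   Let $\lambda$ be the level of $\partial^k\pi_S(q)$. Alice begins by listing the edges of $M$ on which $\pi^k_S(q)$ differs from $\lambda$. She also lists the support of $\pi^k_C(q)$ for each unsealed piece $C$ meeting $O$. These are at most $3m$ edges. If none crosses $W$, then $\omega\partial^k\pi_S(q)=\lambda$ and $q$ vanishes on $E\cap O$. Hence
$$\sum_{c\in E\setminus O}q_c\,\omega\partial^k\pi_c=\lambda-\Lambda\ne0. \tag{10}$$

3. Let $\mathcal Y$ be the space of row vectors $\eta$, supported on the rows of $S$, such that $(\eta B)_c=0$ for all $c\notin E\cup O$. For $\eta\in\mathcal Y$, put
$$H_\eta(\gamma)=\eta d-\sum_{c\in O}(\eta B)_c\gamma_c,\qquad\text{so that}\qquad H_\eta(q)=\sum_{c\in E\setminus O}(\eta B)_cq_c.$$

   Define $\eta^*_r=\omega\Phi_r$ on the rows of unsealed pieces, and $\eta^*_r=0$ elsewhere. Recall that $\Phi_r=0$ on all rows incident with an edge leaving a sealed piece. By (8), for $c\notin O$ we get $(\eta^*B)_c=\omega\partial^k\pi_c$ if $c$ lies in an unsealed piece, and $(\eta^*B)_c=0$ otherwise. Thus $\eta^*\in\mathcal Y$, and $H_{\eta^*}(q)\ne0$ by (10).

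   As $B$ is TU, $\mathcal Y$ is spanned by $0,\pm1$ vectors. The affine functions $H_\eta$ form a space of dimension at most 3. So Bob can choose, without knowing $q$, at most three $0,\pm1$ vectors $\eta\in\mathcal Y$, one of which has $H_\eta(q)\ne0$. The players perform the next step for each of them.

4. For a child $C$ of $S$, let $\eta^C$ be the restriction of $\eta$ to $C$, and put
$$\varphi_C(\gamma)=\eta^Cd-\sum_{c\in K\cup O}(\eta^CB)_c\gamma_c.$$
   The rows of $C$ meet only columns in $C\cup K\cup O$, and the columns in $C\setminus O$ meet only rows of $C$. Therefore
$$\varphi_C(q)=\sum_{c\in(C\cap E)\setminus O}(\eta B)_cq_c.$$
   For each $c\in K\setminus O$, take also $|(\eta B)_c|$ copies of the function $\operatorname{sign}((\eta B)_c)\gamma_c$.

   These $O(N)$ functions add up to $H_\eta$. Any one of them that is nonzero at $q$ locates a piece as required in step 2. Their coefficient vectors on $K\setminus O$ are integral, have norm at most 2, and add up to zero. Bob orders them by Proposition 6(a). Each partial sum is then a real constant plus an integer combination of at most four variables, with coefficients bounded by $N$.

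   To test whether a partial sum vanishes at $q$, Bob sends the integer combination, using $O(\log N)$ bits. Alice evaluates it. They compare the result with the negative of Bob's constant through a public random hash of $O(\log N)$ bits. Only finitely many real numbers can occur, so such a hash is available.

   The empty sum vanishes at $q$. If the full sum does not, binary search in the manner of [8] finds a function that is nonzero at $q$ after $O(\log N)$ tests. The total error can be kept below $0.1$.

5. The protocol uses $O(\log^2N+m\log n)=O(\varepsilon^2m^2+m\log m)$ bits. Since $n=36m^2$ and $\varepsilon$ is small, Proposition 3 shows that $\mathcal M$ has density $2^{-\Omega(m^2)}$. Summing over the at most $N$ parts completes the proof. □

Call two perfect matchings *adjacent* if one arises from the other by exchanging the mates of two left vertices. Take a random matching and an independent random permutation, written as a product of at most $n-1$ transpositions. They define a path of at most $n$ uniformly distributed matchings with independent ends. With probability at least $1-n2^{-m}\ge0.99$, no matching on the path is bad.

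Hence the matchings that are not bad have a connected component of density at least $0.99$. We call its members *good* for block $k$.

### 4.3 Shares.

Let $C$ be a part or a single column. We say that $C$ has *share* $\lambda^k_C$ of block $k$ if $\partial^k\pi_C(q)$ is almost constant with level $\lambda_C^k$ for every $q$ over a good matching. For sealed sets, this agrees with the earlier notation. Having share $0$ means being light at all such $q$. By (ii), a single column has share $0$ of every block.

Suppose $C$ has a share of block $k$. For $q$ over good matchings, the vectors $\partial^k\pi_C(q)-\lambda^k_Ce$ have at most $m$ nonzero entries on each side. Their affine hull is spanned by at most three of them. So there is a set $Z^k_C$, with at most $3m$ vertices on each side, such that

$$\pi^k_C(q)_{ab}=\lambda_C^k\quad\text{if } q \text{ lies over a good } M,\ ab\in M,\ \text{and }\{a,b\}\not\subseteq Z^k_C. \tag{11}$$

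Call $C$ *small* if it has share $0$ of all blocks, except possibly one block for which it is sealed.

**Proposition 8** *If all pieces of a part $S$ are small, then $S$ has a share of every block $k$. If moreover $S$ is a column part, then $\lambda^k_S$ is the sum of the shares $\lambda_C^k$ of its pieces.*

**Proof.** By (i), $\partial^k\pi_S(q)$ is almost constant whenever $q$ lies over a good matching. For a column part, the statement follows from (iii).

Let $S$ be a row part. Let $q,q'$ lie over good matchings $M,M'$ that are equal or adjacent. The difference $q'-q$ is a linear combination of $0,\pm1$ vectors $g\in L$ supported in the union of the supports of $q$ and $q'$.

Consider such a $g$. Since $\pi\ge0$, for any set $C$ the support of $\pi_C^k(g)$ lies in the union of those of $\pi^k_C(q)$ and $\pi^k_C(q')$. In particular, $\partial^k\pi_C(g)$ fits $M$. If $C$ is a child, this vector has at most $2m$ nonzero left entries: either $C$ has share $0$, or $C$ is sealed and the vector is zero.

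Add up the vectors of the children in the order given by Proposition 6(b). By (i), each partial sum is almost constant. Consecutive sums differ in at most $2m$ left entries, and $4m<n$, so all levels are $0$. Thus $\partial^k\pi_S(g)$ has at most $m$ nonzero left entries.

The vectors $\partial^k\pi_S(g)$ span a space of dimension at most 2. Hence $\partial^k\pi_S(q'-q)$ has at most $2m$ nonzero left entries, and the levels at $q$ and $q'$ agree. Since the good matchings are connected, the level is the same over all of them. □

## 5 THE LOWER BOUND

**Proposition 9** *If all pieces of a part $S$ are small, then $S$ is small.*

**Proof.**

1. By Proposition 8, $S$ has a vector of shares $\lambda_S=(\lambda^k_S)$. A random matching has an edge inside $Z_S^k$ with probability at most $9m^2/n=1/4$. Each type has density $1/3>1/4+0.01$. So each type contains a good matching with no edge inside $Z^k_S$.

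   For each admissible $p$, use such matchings to form a vertex of $\mathcal P_m$, and choose a preimage $q(p)\in Q$. By (11),
$$\pi_S^k(q(p))=\lambda_S^k\,\pi^k(q(p))\quad\text{for all }k. \tag{12}$$

   Let $\Theta x=(\theta_2(X^k),\theta_3(X^k))_k$ modulo $\mathcal T$. By (7), $\Theta$ is an invariant. Unless stated otherwise, $\sigma$ now refers to $\Theta$.

   Define a linear map $\xi:\mathcal V\to L$ by setting $\xi(p)=q(p)-q(0)$ on a basis of admissible functions. By (7), (9) and (12),
$$\sigma_S(\xi(p))=\Psi_{\lambda_S}(p)\quad\text{for all }p\in\mathcal V. \tag{13}$$
   Thus $\Psi_{\lambda_S}$ has rank at most 2. By Proposition 5(a), all shares of $S$, with at most one exception, equal some number $\mu$.

2. We show that $\mu=0$.

**Claim 1.** *If $S$ is a column part, then $\mu=0$.*

At $q(p)$, a piece $C$ sealed for block $k$ contributes exactly $\lambda^k_C\pi^k(q(p))$ to $\pi^k_S(q(p))$. By Proposition 8 and (12), these contributions account for the whole of $\pi_S^k(q(p))$. By nonnegativity, the other pieces contribute zero. Hence (12) and (13) also hold with any piece $C$ in place of $S$.

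Let $F^k$ be the two-dimensional space of functionals on $\mathcal V$ spanned by the components of $T^k$. Its members are the combinations of values on the triple of $k$ whose coefficients sum to zero. Since triples share at most one node, $F^k\cap F^l=\{0\}$ for $k\ne l$.

Fix a block $k$ with $\lambda_S^k=\mu$, and a function $p$ with $T^kp\ne0$. Each coordinate $\xi_c$ of $\xi$ is a functional on $\mathcal V$. Put

$$\gamma_c=\begin{cases}\xi_c(p)&\text{if }\xi_c\in F^k,\\0&\text{otherwise.}\end{cases}$$

The vector $\gamma$ need not lie in $L$. However, any relation $a\xi_c+b\xi_{c'}=0$ implies $a\gamma_c+b\gamma_{c'}=0$. Indeed, either both terms vanish separately, or $\xi_c$ and $\xi_{c'}$ are nonzero multiples of each other.

Let $C$ be $S$ or one of its pieces. There are two cases.

- Suppose $\lambda_C$ is constant. Then $\sigma_C\circ\xi=0$. Each coordinate of this identity is a relation between at most two ports, so $\sigma_C(\gamma)=0$.
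- Suppose $\lambda_C$ has an exceptional entry $l$. Then $\sigma_C\circ\xi$ is a nonzero multiple of $\Psi^l$. By Proposition 5(b), $C$ has two ports, and their functionals form a basis of $F^l$. If $l\ne k$, then $\sigma_C(\gamma)=0$. If $l=k$, then $C$ is a piece, and $\sigma_C(\gamma)=\sigma_C(\xi(p))=\lambda^k_C\Psi^k(p)$.

The pieces partition $S$ and $\sigma$ is additive. Summing over the pieces gives

$$0=\sigma_S(\gamma)=\sum_C\sigma_C(\gamma)=\sum_C\lambda^k_C\,\Psi^k(p)=\mu\,\Psi^k(p).$$

As $\Psi^k(p)\ne0$, the claim follows.

**Claim 2.** *If $S$ is a row part, then $\mu=0$.*

Put $t=m/20$ and $\rho_i(x)=\theta_2(X^i)$ for $1\le i\le m$. On $\mathcal P_m$ we have $\rho_i=v_i$. By (6), the map $\tau$ with coordinates

$$\tau_{ij}=\rho_i-\rho_j+s_{ij}-s_{ji}\qquad(i<j)$$

is an invariant. We regard the support of a vector in $\Sigma(\tau)$ as a graph on $\{1,\dots,m\}$.

If such a graph has no vertex cover of size at most $t$, it has more than $t/2$ disjoint edges. A uniformly random set $I\subseteq\{1,\dots,m\}$ meets all of these with probability at most $(3/4)^{t/2}$. Since $(2N+1)^4(3/4)^{t/2}=o(1)$, we can fix a set $I$ with $|I|\ge m/3$ and the following property:

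($*$) every vector in $\Sigma(\tau)$ that vanishes on all pairs disjoint from $I$ has a vertex cover of size at most $t$.

For $J=\emptyset$ and $J=I$, define a vertex $x^J$ of $\mathcal P_m$ as follows. Set $\alpha=0$ and $u=0$, let $v$ be the incidence vector of $J$, and let $y_{ij}=1$ exactly when $i,j\notin J$. Then $s_{ij}=1$ exactly when $i\notin J$ and $j\in J$. Complete each block with a matching of the prescribed type.

In $x^I$, the blocks $i\in I$ have type 2. Choose their matchings independently and uniformly among the good matchings of that type. Let $C$ be $S$ or a child of $S$. In block $i$, the mate of the right vertex 1 lies in $Z^i_C$ with probability at most

$$\frac{3m/n}{1/3-0.01}\le\frac1{3m}.$$

This happens for more than $t$ indices $i$ with probability at most $3^{-t}$. As $N3^{-t}<1$, we can fix the matchings so that it happens for at most $t$ indices, for every such $C$.

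Let $q^\emptyset,q^I\in Q$ be preimages of $x^\emptyset,x^I$. By (11), for $C$ equal to $S$ or a child,

$$\rho_i(\pi_C(q^I))=\lambda_C^i\quad\text{for all but at most }t\text{ indices }i\in I. \tag{14}$$

Also $\rho_i(\pi_C(q^\emptyset))=0$ for all $i$, because $\rho_i(x^\emptyset)=0$.

Let $L'$ be the space of vectors in $L$ supported in the union of the supports of $q^\emptyset$ and $q^I$. For $g\in L'$ and any set $C$, the vector $\pi_C(g)$ is supported in the union of the supports of $x^\emptyset$ and $x^I$. It therefore satisfies

$$\tau_{ij}=0\ \ (i,j\notin I),\qquad \tau_{ij}=\rho_i-\rho_j\ \ (i,j\in I). \tag{15}$$

Write $R_C(g)=(\rho_i(\pi_C(g)))_{i\in I}$. If $C$ is a child, at most one of its shares is nonzero. By (14) and nonnegativity of $\pi$, the vector $R_C(g)$ then has at most $t+1$ nonzero entries.

Now let $g\in L'$ be a $0,\pm1$ vector, and order the children by Proposition 6(b) with $D=\tau$. By (15) and ($*$), for every initial union $C$ all but at most $t$ entries of $R_C(g)$ have a common value. Each step changes at most $t+1$ entries, and $3t+1<|I|$, so this value stays $0$. Thus $R_S(g)$ has at most $t$ nonzero entries.

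Such vectors $g$ span $L'$. By (15), the differences between entries of $R_S(g)$ are coordinates of $\tau\pi_S(g)$, which ranges over a space of dimension at most 2. So $R_S(L')$ has dimension at most 3, and each of its vectors has at most $3t$ nonzero entries.

On the other hand, (14) shows that $R_S(q^I-q^\emptyset)$ has at least $|I|-t>3t$ entries equal to $\mu$. Hence $\mu=0$, and the claim is proved.

3. By the two claims, $S$ has share $0$ of all blocks but at most one. Suppose there is an exceptional block $k$. By (13) and Proposition 5(b), $S$ has two ports, and the values of $\xi(p)$ on them range over all of $\mathbb R^2$.

   By (12), $\partial^k\pi_S(q(p))=\lambda^k_Se$ for all admissible $p$. Hence the map $\sigma_S$ belonging to $\partial^k$ vanishes at every $\xi(p)$. This map has the form $\pm\gamma_{c_1}\Phi_{r_1}\pm\gamma_{c_2}\Phi_{r_2}$, where $r_1c_1$ and $r_2c_2$ are the edges leaving $S$. So $\Phi_{r_1}=\Phi_{r_2}=0$. By (9), $\partial^k\pi_S$ is constant on $Q$, with value $\lambda^k_Se$. Thus $S$ is sealed for block $k$. □

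**Proposition 10** *There is a constant $c>0$ such that, for all sufficiently large $m$, every SU formulation of each of the polytopes*

$$\{x\ge0:A_mx=e\},\qquad\{x\ge0:A_mx\le e\},\qquad\{0\le x\le e:A_mx\ge e\}$$

*has size at least $2^{cm}$.*

**Proof.**

1. Suppose $\mathcal P_m$ has an SU formulation of size at most $2^{\varepsilon m}/4$. Its normal form has $N\le2^{\varepsilon m}$. Single columns are small, so Proposition 9 and induction from the leaves of the tree show that $V(G)$ is small. But $\pi_{V(G)}=\pi$, so $V(G)$ has share 1 of each of the $2m$ blocks. This is a contradiction.

2. The polytope $\mathcal P_m$ is a face of each of the other two. In an SU formulation of either, the preimage of $\mathcal P_m$ is a face of (2). This face is obtained by turning some inequalities into equations and deleting some variables. The result is an SU formulation of $\mathcal P_m$ of no larger size. □
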